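\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[mathscr]{euscript}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Rset}{\mathbb R}
\newcommand{\sA}{\mathscr A}
\newcommand{\sC}{\mathscr C}
\newcommand{\sD}{\mathscr D}
\newcommand{\sE}{\mathscr E}
\newcommand{\sH}{\mathscr H}
\newcommand{\sI}{\mathscr I}
\newcommand{\sM}{\mathscr M}
\newcommand{\sR}{\mathscr R}
\newcommand{\sT}{\mathscr T}
\newcommand{\sV}{\mathscr V}
\newcommand{\sX}{\mathscr X}
\newcommand{\sY}{\mathscr Y}
\newcommand{\Hall}{\sH_{\rm all}}
\newcommand{\RB}{\sR_{\rm Bayes}}
\newcommand{\Rg}{\sR_{\Phi_\gamma}}
\newcommand{\e}{\epsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
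\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Closing the Gap: Sharp Consistency Bounds\\
for Margin-Shifted Preference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference learning methods such as DPO fit a scalar score by minimizing a convex
pairwise loss, often shifted by a margin. The $\sH$-consistency bound of Mohri and
Zhong (2026) for these losses has two residual terms, a margin approximation gap and
a minimizability gap. Both persist at unlimited model capacity, and the bound never
certifies an error below twice the Bayes error. We remove both terms when responses
are sampled independently and preferences satisfy a condition weaker than strong
stochastic transitivity. For every smooth, convex, decreasing loss and every margin,
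the excess ranking error is at most an explicit constant times the square root of the
excess surrogate risk over the best \emph{scoring function}. The constant does not
depend on the number of responses, and no Bradley-Terry model is assumed. For DPO the
constant is $\sqrt3$, which is optimal. We also show that independence, transitivity
and uniformity of the margin are each necessary. In particular, every non-constant
structure-aware margin is inconsistent on some Bradley-Terry distribution. Finally,
we extend the bound to variance-bounded models and heavy-tailed losses and, with
explicit additive terms, to arbitrary distributions and margins.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Reward modeling, DPO \citep{rafailov2023}, IPO \citep{azar2024} and SimPO
\citep{meng2024} all assign a score to each response and penalize score differences
with a convex loss $\Phi$. The quantity of interest, however, is the probability
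$\sR(h)$ that the score $h$ misranks a pair. \citet[Theorem~6.2]{mohri2026} relate
the two for the margin-shifted loss $\Phi_\gamma(u)=\Phi(u-\gamma)$. For any
hypothesis set $\sH$ and any $h\in\sH$, they prove
\begin{equation}\label{eq:mz}
\sR(h)-\sR^*(\sH)+\sM(\sH)\le
\frac{\Rg(h)-\Rg^*(\sH)+\sM_{\Phi_\gamma}(\sH)}{\Phi(-\gamma)}+\sA_\gamma(\sH),
\end{equation}
where $\sM$ and $\sM_{\Phi_\gamma}$ are minimizability gaps and $\sA_\gamma$ is the
margin approximation gap.

With noisy labels, the right-hand side does not tend to zero, however large the
model. The term $\sA_\gamma$ is at least the Bayes error $\RB$. Calibration bounds
from binary classification avoid $\sA_\gamma$, but they keep $\sM_{\Phi_\gamma}$.
This second gap can be positive even for the set $\Hall$ of all scoring functions,
because score differences sum to zero around every triangle and pairwise optimal
predictions need not. It also appears in the recent DPO bounds of \citet{wills2026}.
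This leads to the question:
\begin{center}
\emph{Are these gaps a real cost in ranking error, or a cost of analyzing one pair at
a time?}
\end{center}

We show that they can be removed under two standard assumptions: the two responses
are drawn independently given the prompt, and preferences are stochastically
transitive. If $\Phi'$ is $L$-Lipschitz, then for every scoring function $h$,
\begin{equation}\label{eq:intro}
\sR(h)-\RB\le\frac{\sqrt{3L}}{|\Phi'(-\gamma)|}\,\sqrt{\Rg(h)-\Rg^*(\Hall)} .
\end{equation}
The proof works with triples of responses. It shows that a score with large ranking
regret has a large surrogate gradient, so it never needs to identify the surrogate
minimizer.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove \eqref{eq:intro}, together with a version for scores of bounded
variance that is also free of gap terms (Theorem~\ref{th:main}). For an arbitrary
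$\sH$, only the approximation error relative to $\Hall$ is added
(Corollary~\ref{cor:H}).
\item We show that the constant is optimal for DPO, and for the squared and squared
hinge losses at every margin. For the shifted logistic loss, it is optimal within a
factor $\sqrt3$ at every margin (Theorem~\ref{th:tight}).
\item We show that consistency fails for every non-constant margin and for every
positive pair weighting that is not of product form, and that our transitivity
condition cannot be weakened (Theorem~\ref{th:necessary}).
\item We give gap-free bounds for heavy-tailed losses (Theorem~\ref{th:heavy}). For
the logistic loss, we give a bound valid for all distributions and all
structure-aware margins (Theorem~\ref{th:robust}).
\end{enumerate}

Inequality \eqref{eq:mz} needs neither our distributional assumptions nor
differentiability, and its linear rate is preferable when its gaps are small, as with
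noiseless labels. Our results address the noisy case. They do not cover the ordinary
hinge loss.

\paragraph{Organization.}
Sections~\ref{sec:related} and~\ref{sec:prelim} review earlier work and fix notation.
Section~\ref{sec:negative} contains the negative results, and Section~\ref{sec:main}
the main bound and its tightness. Section~\ref{sec:heavy} treats heavy tails and
Section~\ref{sec:ext} arbitrary distributions. Each result is proved where it is
stated.

\section{Related Work}\label{sec:related}

\paragraph{Guarantees for Preference Optimization.}
Besides \eqref{eq:mz}, \citet{mohri2026} prove an analogous bound for pair-dependent
margins and propose the corresponding objective, SA-DPO. The closest subsequent work
is that of \citet{wills2026}. With independently sampled responses, they bound the
ranking regret of DPO by $\sqrt2$ times the square root of the excess logistic risk
over all \emph{functions of pairs}. Their resulting bound for scoring functions
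contains a triangle-curl term, which vanishes only under the Bradley-Terry (BT) model.
They show, under boundedness assumptions, that this term is unavoidable in the
logistic risk. By \eqref{eq:intro}, it is avoidable in the ranking error when
preferences are transitive. \citet{agarwal2025} treat general losses, assuming that
one policy minimizes the loss on every pair. \citet{pukdee2026} describe the
misspecified BT fit as a KL projection.

\paragraph{Consistency of Pairwise Surrogates.}
Excess risk bounds \citep{bartlett2006} and $\sH$-consistency bounds
\citep{awasthi2022,mao2023,mao2025} are derived from conditional risks, which is the
source of the minimizability gap. \citet{duchi2010} show that convex pairwise losses
can be inconsistent under general pair weights. For AUC, \citet{uematsu2017} and
\citet{gao2015} prove qualitative consistency of differentiable convex losses.
\citet{gao2015} also observe that the pairwise gap can be positive, and their regret
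bounds concern cases where it is zero. \citet{agarwal2014} gives AUC regret bounds
for univariate losses.

\paragraph{Borda Scores and Inversion Inequalities.}
Under independent sampling, the exact minimizer of the unshifted logistic loss ranks
by Borda score \citep{rajkumar2014,siththaranjan2024}. It is therefore correct under
strong stochastic transitivity, a model studied by \citet{shah2017}.
\citet{noothigattu2020} study related order properties of maximum likelihood. Our
comparison \eqref{eq:F2} is a quantitative form of the monotonicity behind such
results. Lemmas~\ref{lem:L2} and~\ref{lem:L1} are weighted, nonlinear analogues of
the inequalities of \citet{durbin1951} and \citet{diaconis1977}, which bound the
number of inversions of a permutation by its $\ell_2$ and $\ell_1$ displacements;
see also \citet{patel2008} on cuts in partial orders. For tournaments,
\citet{balcan2008} prove regret bounds for ranking by number of wins, and
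\citet{coppersmith2006} show that this rule is a $5$-approximation.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Preference data.}
We use the setting of \citet{mohri2026}, with a prompt space $\sX$ and a countable
response space $\sY$, such as the set of token sequences. A distribution $\sD$
generates $(x,y,y',w)$, where $y\ne y'$ and $w\in\{-1,1\}$ equals $1$ when $y$ is
preferred. We write $\eta=\mathbb P(w=1\mid x,y,y')$ and $p=p_x(y,y')=2\eta-1$, and we
set $p_x(y,y)=0$. The set of measurable $h\colon\sX\times\sY\to\Rset$ is $\Hall$, and
$\Delta h=h(x,y)-h(x,y')$.

\paragraph{Risks and gaps.}
The target and surrogate risks are $\sR(h)=\mathbb P(w\ne\sign\Delta h)$, with
$\sign 0=1$, and $\Rg(h)=\E[\Phi(w\Delta h-\gamma)]$, with $\gamma\ge0$. Their infima
over $\sH$ are $\sR^*(\sH)$ and $\Rg^*(\sH)$. The infima over $\sH$ of the
corresponding conditional risks given $(x,y,y')$ are $\sC^*(\sH)$ and
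$\sC^*_{\Phi_\gamma}(\sH)$. The gaps in \eqref{eq:mz} are
\begin{gather*}
\sM(\sH)=\sR^*(\sH)-\E[\sC^*(\sH)],\qquad
\sM_{\Phi_\gamma}(\sH)=\Rg^*(\sH)-\E[\sC^*_{\Phi_\gamma}(\sH)],\\
\sA_\gamma(\sH)=\E[\sC^*_{\Phi_\gamma}(\sH)]/\Phi(-\gamma)-\E[\sC^*(\sH)].
\end{gather*}
Let $\RB=\E[\min\{\eta,1-\eta\}]$. A set $\sH$ is \emph{regular} if it realizes both
signs on every pair, in which case $\E[\sC^*(\sH)]=\RB$. We define
\[
\e(h)=\Rg(h)-\Rg^*(\Hall),\qquad \sI(h)=\E\big[|p|\,1_{p\Delta h\le0}\big].
\]
Our upper bounds are proved for $\sI(h)$, which counts ties as errors. This suffices,
since
\begin{equation}\label{eq:chain}
\sR(h)-\sR^*(\sH)+\sM(\sH)\le\sR(h)-\RB\le\sI(h).
\end{equation}

\paragraph{Distributions.}
Our main results concern the following family.

\begin{definition}[Independent transitive distributions]
We write $\sD\in\sT$ if for every prompt $x$ there is a distribution $\mu_x$ on $\sY$,
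measurable in $x$, such that:
\begin{itemize}
\item[(I)] $\mathbb P(y,y'\mid x)=\mu_x(y)\mu_x(y')/Z_x$ for $y\ne y'$, where
$Z_x=1-\sum_y\mu_x(y)^2>0$;
\item[(T)] on the support of $\mu_x$, the kernel $p_x$ is antisymmetric, and
$p_x(y,y')>0$ implies $p_x(y,z)\ge p_x(y',z)$ for all $z$.
\end{itemize}
\end{definition}

Condition (I) describes two independent draws from a sampling policy, conditioned on
being distinct. Condition (T) follows from \emph{strong stochastic transitivity}
(SST), which asks that $p$ be antisymmetric and that, for some function $r$,
$r(y)\ge r(y')$ imply $p(y,z)\ge p(y',z)$ for all $z$. SST includes the BT and
Thurstone models, models with an unknown monotone link, and rankings observed with
constant label noise. For $\sD\in\sT$, the Borda score $\sum_z\mu_x(z)p_x(y,z)$ and
its positive multiples attain $\RB$.

\paragraph{Surrogate losses.}
For a differentiable $\Phi$ and a margin $\gamma$, let
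\[
\varphi(u)=-\Phi'(u-\gamma),\qquad
\bar\varphi(u)=\tfrac12\big(\varphi(u)+\varphi(-u)\big),\qquad
s=\varphi(0),\qquad m=\inf_u\bar\varphi(u).
\]

\begin{definition}[Admissible loss]
A loss $\Phi\colon\Rset\to[0,\infty)$ is \emph{admissible} at $\gamma$ if it is
convex and differentiable, $s>0$, and $m\ge s/2$.
\end{definition}

Every non-negative, convex, differentiable, non-increasing loss with
$\Phi'(-\gamma)<0$ is admissible, since $\varphi\ge0$ and $\varphi(-|u|)\ge s$. The
squared loss $(1-u)^2$, which is the IPO loss up to scale, is admissible with $m=s$.
For the logistic loss $\Phi_{\log}(u)=\log(1+e^{-\beta u})$, with $\sigma$ the sigmoid
function, we have $\Phi_{\log}''\le\beta^2/4$ and
\begin{equation}\label{eq:log}
s=\beta\sigma(\beta\gamma),\qquad
\bar\varphi(u)=\frac\beta2\Big(1+\frac{\sinh\beta\gamma}{\cosh\beta\gamma+\cosh\beta u}\Big)
\in\Big[\frac\beta2,\,s\Big].
\end{equation}
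The polynomial hinge loss of degree $k$ is $\max\{0,1-u\}^k$.

\begin{lemma}[Reduction to bounded scores]\label{lem:clip}
Let $\Phi\ge0$ be convex, let $\Rg(h)<\infty$, and let $h_N$ be $h$ clipped to
$[-N,N]$. Then $\Rg(h_N)\to\Rg(h)$, and $\sI(h_N)\ge\sI(h)$ under every distribution.
The same holds with a pair-dependent margin $\Gamma$ such that
$\E[\Phi(-\Gamma)]<\infty$.
\end{lemma}

\begin{proof}
Clipping is monotone, so $p\Delta h\le0$ implies $p\Delta h_N\le0$. Also, $\Delta h_N$
lies between $0$ and $\Delta h$. By convexity, the loss of $h_N$ is at most the sum of
the losses of $0$ and $h$, and dominated convergence applies.
\end{proof}

\section{Limits of Margin-Shifted Ranking}\label{sec:negative}

We first show that the gaps in \eqref{eq:mz} do not come from limited capacity. We
then determine what a bound without them has to assume.

\subsection{Both Gaps Persist at Infinite Capacity}

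\begin{proposition}[Error floor]\label{prop:floor}
If $\Phi\ge0$ is convex, $\Phi(-\gamma)>0$ and $\sH$ is regular, then
$\sA_\gamma(\sH)\ge\RB$. Hence the upper bound on $\sR(h)$ given by \eqref{eq:mz} is
at least $2\RB$.
\end{proposition}

\begin{proof}
By convexity, $\Phi_\gamma(u)+\Phi_\gamma(-u)\ge2\Phi(-\gamma)$. Thus
$\eta\Phi_\gamma(u)+(1-\eta)\Phi_\gamma(-u)\ge2\Phi(-\gamma)\min\{\eta,1-\eta\}$ for
every $u$, which gives $\sA_\gamma(\sH)\ge2\RB-\RB$. The left-hand side of
\eqref{eq:mz} is $\sR(h)-\RB$, and the first term on its right-hand side is
non-negative.
\end{proof}

With $25\%$ label noise, for instance, \eqref{eq:mz} cannot certify that any score
beats a coin flip.

\begin{example}[Constant label noise]\label{ex:noise}
Take one prompt, $\mu$ uniform on $[n]=\{1,\dots,n\}$, and $p(i,j)=t\sign(i-j)$ for
$i\ne j$, where $0<t\le1/2$. Use the squared hinge loss and put $c=1+\gamma$. When all
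score differences lie in $(-c,c)$, the risk is $c^2-2c\E[p\Delta h]+\E[(\Delta h)^2]$.
The score $h^*(i)=ct(2i-n-1)/n$ lies in this region and is stationary, so it is a
global minimizer. Since $\E[(i-j)^2]=n(n+1)/6$ over distinct pairs,
\begin{equation}\label{eq:example}
\Rg^*(\Hall)=c^2-\frac{2(n+1)}{3n}\,c^2t^2 .
\end{equation}
The best conditional risk is $c^2(1-t^2)$. Therefore
$\sM_{\Phi_\gamma}(\Hall)=c^2t^2(n-2)/(3n)$, which is positive for $n\ge3$, although
$h^*$ ranks every pair correctly.
\end{example}

\subsection{Three Necessary Conditions}

Fix one prompt and $\sY=[n]$ with $n\ge3$. Given symmetric weights $\rho_{ij}>0$,
symmetric margins $\Gamma_{ij}\ge0$ and an antisymmetric $p$, consider the objective
\[
J_p(h)=\sum_{i<j}\rho_{ij}\,C_{ij}(h_i-h_j),\qquad
C_{ij}(u)=\tfrac{1+p_{ij}}2\,\Phi(u-\Gamma_{ij})+\tfrac{1-p_{ij}}2\,\Phi(-u-\Gamma_{ij}).
\]
The weights combine sampling probabilities with any loss weights. In particular, $J_p$
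covers SA-DPO and the inverse-margin weighted loss of
\citet[Theorem~6.6]{mohri2026}. We say that the objective \emph{fails at $p$} if $J_p$
has a minimizer $h$, unique up to an additive constant, and $h_i<h_j$ for some pair
with $p_{ij}>0$. Failure rules out any bound on the ranking regret that vanishes with
the excess surrogate risk.

\begin{theorem}[Necessary conditions for consistency]\label{th:necessary}
Let $\Phi$ be the logistic loss or a polynomial hinge loss of degree $k\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $\Gamma$ is not constant, then for any $\rho$ the objective fails at some BT
model $p$.
\item If $\Gamma$ is constant and $\rho$ is not of the form $\rho_{ij}=\mu_i\mu_j$,
then it fails at some SST model $p$.
\item If $\Gamma$ is constant and $p$ violates {\rm(T)}, with all $|p_{ij}|<1$, then
it fails at the restriction of $p$ to some three responses, for some weights
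$\rho_{ij}=\mu_i\mu_j$.
\end{enumerate}
\end{theorem}

For weak preferences, minimizing $J_p$ is to first order a weighted least squares
ranking problem, of the kind studied by \citet{jiang2011}. Parts (a) and (b) then
become statements about graph Laplacians. We use a standard perturbation fact, in
which $h$ ranges over the space $\mathbf1^\perp$ of vectors with zero sum.

\begin{lemma}[Perturbation of a minimizer]\label{lem:ift}
Let $J(h,t)$ be convex in $h$ for small $t\ge0$, and $C^2$ near $(h_0,0)$. Suppose
that $\nabla_hJ(h_0,0)=0$ and that $\Lambda=\nabla_h^2J(h_0,0)$ is positive definite.
Put $\xi=-\partial_t\nabla_hJ(h_0,0)$. For small $t\ge0$, the function $J(\cdot,t)$ has
a unique minimizer $h_t$, and
\[
h_t=h_0+t\Lambda^{-1}\xi+o(t),\qquad
J(h_0,t)-J(h_t,t)=\tfrac12t^2\,\xi^\top\Lambda^{-1}\xi+o(t^2).
\]
\end{lemma}

\begin{proof}
The implicit function theorem gives a stationary point $h_t$ with the stated expansion
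and a positive definite Hessian. By convexity it is the unique minimizer. Taylor's
formula at $h_t$ gives the second identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:necessary}]
For positive symmetric weights $a$, let $(\Lambda_av)_i=\sum_ja_{ij}(v_i-v_j)$. This
Laplacian is positive definite on $\mathbf1^\perp$. Put
$a_{ij}=\rho_{ij}|\Phi'(-\Gamma_{ij})|$ and $c_{ij}=\rho_{ij}\Phi''(-\Gamma_{ij})$. At
$h=0$, the gradient of $J_p$ is $-(\sum_ja_{ij}p_{ij})_i$ and its Hessian is
$\Lambda_c$.

(a) For $r\in\mathbf1^\perp$, consider the BT model $p_{ij}=\tanh(t(r_i-r_j))$. By
Lemma~\ref{lem:ift}, its minimizer is $tAr+o(t)$, where $A=\Lambda_c^{-1}\Lambda_a$.
Suppose the objective fails at no BT model. Then the linear form $(Ar)_i-(Ar)_j$ is
non-negative on the half-space $r_i>r_j$, so it equals $\lambda_{ij}(r_i-r_j)$ for some
scalar $\lambda_{ij}$. For distinct $i,j,l$, we get
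\[
\lambda_{ij}(r_i-r_j)+\lambda_{jl}(r_j-r_l)=\lambda_{il}(r_i-r_l)
\quad\text{for all }r,
\]
so all the $\lambda_{ij}$ share one value $\lambda$. Thus $\Lambda_a=\lambda\Lambda_c$,
and $a_{ij}/c_{ij}$ is constant. This ratio is $(1+e^{\beta\Gamma_{ij}})/\beta$ for the
logistic loss and $(1+\Gamma_{ij})/(k-1)$ for the polynomial hinge. Hence $\Gamma$ is
constant.

(b) Suppose the objective fails at no SST model. Fix $i\ne j$ and let $v$ solve
$\Lambda_\rho v=e_i-e_j$, where $e_i,e_j$ are coordinate vectors. For an antisymmetric
$P$ and $p=tP$, Lemma~\ref{lem:ift} shows that the minimizer satisfies
\[
h_i-h_j=\lambda t\,\ell(P)+o(t),\qquad
\ell(P)=\sum_{y<z}\rho_{yz}(v_y-v_z)P_{yz},
\]
where $\lambda=a_{ij}/c_{ij}>0$. If $P_{yz}=r_y-r_z$, then
$\ell(P)=v^\top\Lambda_\rho r=r_i-r_j$.

We claim that $v$ is constant outside $\{i,j\}$. Otherwise, pick $l,l'\notin\{i,j\}$
with $v_l>v_{l'}$. For $0<\theta<1/2$, choose $r$ with $r_i-r_j=\theta^2$ and all
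other pairwise distances at least $1$. Set $P_{yz}=r_y-r_z$, then subtract $\theta$
from $P_{ll'}$ and add $\theta$ to $P_{l'l}$. Rows $i$ and $j$ are unchanged, and
every other pair of rows keeps its entrywise order. Hence $tP$ is an SST model for
small $t>0$. We have $P_{ij}>0$, whereas
$\ell(P)=\theta^2-\theta\rho_{ll'}(v_l-v_{l'})<0$ for small $\theta$. The objective
then fails at $tP$ for small $t$, a contradiction.

Let $\bar v$ be this constant value. For $l\notin\{i,j\}$, the equation
$(\Lambda_\rho v)_l=0$ reads $\rho_{il}(v_i-\bar v)=\rho_{jl}(\bar v-v_j)$. Since
$v_i-v_j=v^\top\Lambda_\rho v>0$, both sides are nonzero, and $\rho_{il}/\rho_{jl}$
does not depend on $l$. This holds for all $i\neq j$. Therefore
$\mu_i=(\rho_{ij}\rho_{il}/\rho_{jl})^{1/2}$, which is symmetric in $j$ and $l$,
depends on neither. Finally, $\mu_i\mu_j=\rho_{ij}$.

(c) A violation of (T) involves three distinct responses, say with $p_{12}>0$ and
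$p_{13}<p_{23}$. Take $\mu\propto(\alpha,\alpha,1)$ and normalize $h_3=0$. The
objective is proportional to $C_{13}(h_1)+C_{23}(h_2)+\alpha C_{12}(h_1-h_2)$. Each
$C_{ij}$ is non-negative, strictly convex and coercive. As $\alpha\to0$, the unique
minimizer therefore tends to $(u_1,u_2)$, where $u_i$ minimizes $C_{i3}$. Since
$C_{13}'-C_{23}'=(p_{23}-p_{13})\bar\varphi>0$, we have $u_1<u_2$. Thus $h_1<h_2$ for
small $\alpha$.
\end{proof}

\section{Gap-Free \texorpdfstring{$\sH$}{H}-Consistency of Margin-Shifted
Surrogates}\label{sec:main}

We now show that a uniform margin and conditions (I) and (T) are also sufficient.

\subsection{A Gradient Inequality}\label{sec:gradient}

Let $\sD\in\sT$, let $\Phi$ be admissible at $\gamma$, and let $h$ be bounded. Fix a
prompt and drop it from the notation. Sums run over the support of $\mu$, and norms
and inner products are taken with respect to $\mu$. Define
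\[
F(u,p)=\tfrac{1+p}2\varphi(u)-\tfrac{1-p}2\varphi(-u),\quad
\psi(y,z)=F\big(h(y)-h(z),p(y,z)\big),\quad
G(y)=\sum_z\mu(z)\psi(y,z).
\]
The function $F$ is minus the derivative of the conditional loss of a pair, and $\psi$
is bounded and antisymmetric. Write $\Rg(\cdot\mid x)$ for the surrogate risk given
the prompt. For bounded $g$,
\begin{equation}\label{eq:derivative}
\frac{d}{dt}\Rg(h+tg\mid x)\Big|_{t=0}
=-\frac1Z\sum_{y,z}\mu(y)\mu(z)\psi(y,z)\big(g(y)-g(z)\big)
=-\frac2Z\langle g,G\rangle .
\end{equation}

Write $y\rhd z$, and call the pair \emph{inverted}, if $p(y,z)>0$ and $h(y)\le h(z)$.
By (T), the relation $\rhd$ is transitive. Let $q(y,z)=p(y,z)$ if $y\rhd z$ or
$z\rhd y$, and $q(y,z)=0$ otherwise. The value of $\sI(h)$ given the prompt is
\[
\sI(h\mid x)=S/Z,\qquad S=\sum_{y,z}\mu(y)\mu(z)|q(y,z)| .
\]
The function $F$ is non-increasing in $u$, with $F(0,p)=sp$ and
$F(u,p)-F(u,p')=(p-p')\bar\varphi(u)$. Together with (T), this shows that if
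$y\rhd y'$, then for every $z$,
\begin{align}
\psi(y,y')&\ge s\,p(y,y'),\label{eq:F1}\\
\psi(y,z)-\psi(y',z)&\ge m\big(p(y,z)-p(y',z)\big)\ge0.\label{eq:F2}
\end{align}

\begin{lemma}[Gradient inequality]\label{lem:L2}
We have $s^2S^2\le3Z\,\|G\|_2^2$.
\end{lemma}

The difficulty is cancellation: the terms $\psi(y,z)$ can sum to zero at a response
that belongs to many inverted pairs. We test $G$ against the row sums of $q$, which
turns the claim into an inequality on each triple of responses.

\begin{proof}
Put
\[
v(y)=\sum_z\mu(z)q(y,z),\qquad d(y)=\sum_z\mu(z)|q(y,z)|,\qquad
Q=\sum_{y,z}\mu(y)\mu(z)^2q(y,z)^2 .
\]
Draw $y_1,y_2,y_3$ independently from $\mu$, and write $q_{ij}=q(y_i,y_j)$, and
similarly for $p$, $\psi$ and $\rhd$. Summing over the six permutations $(i,j,l)$ of
$(1,2,3)$, define
\[
T=\frac1s\sum q_{ij}\psi_{il},\qquad U=\sum q_{ij}q_{il},\qquad
W=\sum|q_{ij}q_{il}| .
\]
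Then $\E T=6\langle v,G\rangle/s$, $\E U=6\|v\|_2^2$ and $\E W=6\|d\|_2^2$. By
antisymmetry,
\begin{equation}\label{eq:T}
sT=\sum_{i\rhd j}p_{ij}(\psi_{il}-\psi_{jl}),
\end{equation}
where $l$ is the third index.

\emph{Step 1: distinct responses.} We show that $T\ge U/2+W/6$. Since $\rhd$ is a
strict partial order, the following cases are exhaustive up to relabeling.

\begin{enumerate}[label=(\roman*)]
\item \emph{At most one pair is inverted.} Then $U=W=0$, and $T\ge0$ by \eqref{eq:T}
and \eqref{eq:F2}.

\item \emph{The inverted pairs are $1\rhd3$ and $2\rhd3$.} Let $a=p_{13}$ and
$b=p_{23}$, with $a\ge b$. Then $U=W=2ab$, and
\[
sT=a(\psi_{12}+\psi_{23})+b(\psi_{13}-\psi_{12})
=b(\psi_{13}+\psi_{23})+(a-b)(\psi_{12}-\psi_{32}).
\]
If $a>b$, then $p_{12}\ge0$, because $p_{21}>0$ would give $b\ge a$ by (T). In that
case \eqref{eq:F2} yields $\psi_{12}-\psi_{32}\ge m(p_{12}+b)\ge sb/2$. Using
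\eqref{eq:F1} on the first term, we obtain for all $a\ge b$
\[
T\ge b(a+b)+\tfrac12(a-b)b\ge\tfrac32ab\ge\tfrac43ab=U/2+W/6 .
\]

\item \emph{The inverted pairs are $3\rhd1$ and $3\rhd2$.} Replace $(p,h)$ by
$(-p,-h)$. This preserves (T), reverses $\rhd$, and negates $q$ and $\psi$. It leaves
$T$, $U$ and $W$ unchanged, so case (ii) applies.

\item \emph{All pairs are inverted, with $1\rhd2\rhd3$.} Let $a=p_{12}$, $b=p_{23}$ and
$c=p_{13}$. By (T), $c\ge\max\{a,b\}$. Here $U=2(ac+bc-ab)$ and $W=2(ac+bc+ab)$, so
$3U-W=4(ac+bc-2ab)\ge0$. By \eqref{eq:T} and \eqref{eq:F1},
\[
sT=(a+b)\psi_{13}+(c-a)\psi_{23}+(c-b)\psi_{12}\ge sU .
\]
Hence $T\ge U\ge U/2+W/6$.
\end{enumerate}

\emph{Step 2: averaging.} If all three responses coincide, then $T=U=W=0$. For
$y\ne z$, the triple is a permutation of $(y,z,z)$ with probability
$3\mu(y)\mu(z)^2$. In that case $U=W=2q(y,z)^2$, and $T\ge2q(y,z)^2$ by
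\eqref{eq:F1}, so $T\ge U/2+W/6+\frac23q(y,z)^2$. Taking expectations gives
\[
3\|v\|_2^2+\|d\|_2^2+2Q\le\frac6s\langle v,G\rangle
\le3\|v\|_2^2+\frac3{s^2}\|G\|_2^2 .
\]
In particular, $\|d\|_2^2+Q\le3\|G\|_2^2/s^2$.

\emph{Step 3: the factor $Z$.} Since $|q|$ is symmetric, multiplying each term of $S$
by $1-\mu(y)+\mu(z)$ does not change the sum. Thus
\[
S=\sum_y\mu(y)(1-\mu(y))\,d(y)+\sum_{y\ne z}\mu(y)\mu(z)^2|q(y,z)| .
\]
The Cauchy-Schwarz inequality, applied to the two sums jointly, gives
\[
S^2\le\big(\|d\|_2^2+Q\big)
\Big(\sum_y\mu(y)(1-\mu(y))^2+\sum_z\mu(z)^2(1-\mu(z))\Big)
=\big(\|d\|_2^2+Q\big)Z .
\]
Combining this with Step 2 proves the lemma.
\end{proof}

\subsection{A Gap-Free \texorpdfstring{$\sH$}{H}-Consistency Bound}

To allow for limited capacity, let $\sV_K=\{h\colon\E[(\Delta h)^2]\le K^2\}$ for
$0<K\le\infty$. Thus $\sV_\infty=\Hall$. For $\sD\in\sT$, each $\sV_K$ contains a
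positive multiple of the Borda score, so $\sR^*(\sV_K)=\RB$.

\begin{theorem}[Gap-free $\gamma$-shifted $\sH$-consistency bound]\label{th:main}
Let $\sD\in\sT$ and $\gamma\ge0$. Let $\Phi$ be admissible at $\gamma$, with
$L$-Lipschitz derivative and $s=|\Phi'(-\gamma)|$. For every $K\in(0,\infty]$ and every
$h\in\sV_K$,
\[
\sR(h)-\RB\le\frac{\sqrt{3(L+s/K)}}{s}\,\sqrt{\Rg(h)-\Rg^*(\sV_K)} .
\]
\end{theorem}

Without a capacity constraint, one gradient step turns Lemma~\ref{lem:L2} into a
decrease of the surrogate risk. The constraint is handled by a Lagrange multiplier.
It adds an even function to the loss, and so changes neither $s$ nor $m$.

\begin{proof}
First let $K=\infty$. We may assume that $h$ has finite risk and, by
Lemma~\ref{lem:clip}, that it is bounded. For each prompt and each bounded $g$,
smoothness and \eqref{eq:derivative} give
\[
\Rg(h+g\mid x)\le\Rg(h\mid x)-\frac2Z\langle g,G\rangle+\frac LZ\|g\|_2^2,
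\]
where we used $\sum_{y,z}\mu(y)\mu(z)(g(y)-g(z))^2\le2\|g\|_2^2$. Take $g=G/L$,
extended by zero outside the support of $\mu_x$. This is a bounded measurable function
of $(x,y)$. By Lemma~\ref{lem:L2},
\begin{equation}\label{eq:step}
\Rg(h\mid x)-\Rg(h+g\mid x)\ge\frac{\|G\|_2^2}{LZ}\ge\frac{s^2}{3L}\,\sI(h\mid x)^2 .
\end{equation}
Averaging over $x$ and applying Jensen's inequality yields
$\e(h)\ge s^2\sI(h)^2/(3L)$. The claim follows from \eqref{eq:chain}.

Now let $K<\infty$. For $r\ge0$, let $V(r)$ be the infimum of $\Rg(f)$ over $f$ with
$\E[(\Delta f)^2]\le r^2$. The function $V$ is convex and non-increasing. Since
$\Phi_\gamma(u)\ge\Phi_\gamma(0)-su$, it satisfies $V(r)\ge V(0)-sr$. Let $-\zeta$ be a
subgradient of $V$ at $K$. Then $\zeta\ge0$, and $V(0)\ge V(K)+\zeta K$ gives
$\zeta\le s$. Put $\lambda=\zeta/(2K)$. For any bounded $f$, with
$r^2=\E[(\Delta f)^2]$,
\[
\Rg(f)\ge V(r)\ge V(K)-\zeta(r-K)\ge V(K)-\lambda(r^2-K^2).
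\]
By this inequality and Lemma~\ref{lem:clip}, the penalized loss
$\Phi_\gamma(u)+\lambda u^2$ has optimal risk at least $V(K)+\lambda K^2$ over $\Hall$.
The penalized excess risk of $h\in\sV_K$ is therefore at most $\Rg(h)-V(K)$. The
penalized loss is admissible with the same $s$ and $m$, and its derivative is Lipschitz
with constant $L+2\lambda\le L+s/K$. Applying the case $K=\infty$ to it completes the
proof.
\end{proof}

The theorem also holds if the independent draws may coincide, as in
\citet{wills2026}. The decrease in \eqref{eq:step} and $\sI(h\mid x)$ are then both
multiplied by $Z\le1$, which preserves the inequality between them.

\begin{corollary}[Arbitrary hypothesis sets]\label{cor:H}
Under the assumptions of Theorem~\ref{th:main}, let $\sH$ be any hypothesis set with
$\Rg^*(\sH)<\infty$, and let $\sE(\sH)=\Rg^*(\sH)-\Rg^*(\Hall)$. For all $h\in\sH$,
\[
\sR(h)-\sR^*(\sH)+\sM(\sH)\le
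\frac{\sqrt{3L}}{|\Phi'(-\gamma)|}\sqrt{\Rg(h)-\Rg^*(\sH)+\sE(\sH)} .
\]
For the logistic loss, the coefficient is $\sqrt3/(2\sigma(\beta\gamma))\le\sqrt3$.
\end{corollary}

\begin{proof}
Combine \eqref{eq:chain} with the case $K=\infty$ of Theorem~\ref{th:main}. For the
logistic loss, use $L=\beta^2/4$ and \eqref{eq:log}.
\end{proof}

\paragraph{Comparison with the earlier bound.}
For a regular $\sH$, the definitions give
\[
\sM_{\Phi_\gamma}(\sH)+\Phi(-\gamma)\sA_\gamma(\sH)
=\sE(\sH)+\big[\sM_{\Phi_\gamma}(\Hall)+\Phi(-\gamma)\sA_\gamma(\Hall)\big].
\]
The approximation error $\sE(\sH)$ is thus already part of \eqref{eq:mz}.
Corollary~\ref{cor:H} removes the bracket, which is exactly the part that a larger
model cannot reduce. Note also that $\gamma=0$ is allowed. This is compatible with the
negative result of \citet[Theorem~4.3]{mohri2026}, which concerns sets $\sH$ in which
\emph{every} hypothesis has a tiny score difference on some common pair.

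\paragraph{The form of the capacity constraint.}
The set $\sV_K$ cannot be replaced by $\{h\colon\|h\|_\infty\le K\}$. Take the logistic
loss, deterministic preferences $3\succ2\succ1$, and $h=(-K,K,K)$. Then $G(1)<0<G(3)$,
and $G(2)=\mu(1)\varphi(2K)-\mu(3)s>0$ when $\mu(1)$ is close to $1$. By
\eqref{eq:derivative} and convexity, $h$ is optimal in this set, yet it ties responses
$2$ and $3$.

\subsection{Tightness of the Constant}

Let $\sY$ be infinite, and let $C^*(\Phi,\gamma)$ be the smallest $C$ such that
$\sR(h)-\RB\le C\sqrt{\e(h)}$ for all $\sD\in\sT$ and all $h$.

\begin{theorem}[Optimal constants]\label{th:tight}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\Phi$ is admissible at $\gamma$ and $C^2$ near $-\gamma$, with
$\Phi''(-\gamma)>0$, then $C^*(\Phi,\gamma)\ge\sqrt{3\Phi''(-\gamma)}/s$. Consequently,
$C^*(\Phi_{\log},0)=\sqrt3$, and $C^*(\Phi,\gamma)=\sqrt{3/2}/(1+\gamma)$ for the
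squared and squared hinge losses.
\item For all $\beta>0$ and $\gamma\ge0$,
\[
\frac1{2\sigma(\beta\gamma)}\le C^*(\Phi_{\log},\gamma)\le
\frac{\sqrt3}{2\sigma(\beta\gamma)} .
\]
\end{enumerate}
\end{theorem}

Part (a) reverses one block of nearly tied responses. For a large margin, the logistic
loss has almost no curvature at a tie. Part (b) therefore uses two blocks, placed at
the distance where the curvature is largest.

\begin{proof}
Take one prompt and a uniform $\mu$ on $N$ responses, arranged in blocks of size $n$
and indexed by $i\in[n]$ within each block. Within a block, let $p(i,j)=t\sign(i-j)$ for
$i\ne j$. Put $\kappa_0=\Phi''(-\gamma)$.

For (a), use one block, and set $h_0=0$ and $\kappa=\kappa_0$. For (b), we may assume
$\gamma>0$. Use two blocks, and let $h_0$ equal $\gamma$ on the upper block and $0$ on
the lower one. Each upper response beats each lower response with probability
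\[
\eta_0=\frac{2\sigma(2\beta\gamma)}{1+2\sigma(2\beta\gamma)}>\frac12 .
\]
Then $\eta_0\varphi(\gamma)=(1-\eta_0)\varphi(-\gamma)$. Put
$\kappa_1=\eta_0\Phi''(0)+(1-\eta_0)\Phi''(-2\gamma)$ and
$\kappa=(\kappa_0+\kappa_1)/2$.

In both cases the model is SST for small $t\ge0$, and $h_0$ is stationary at $t=0$. We
apply Lemma~\ref{lem:ift} to the surrogate risk. The vector $\xi$ has entries
$2s(2i-n-1)/(N(N-1))$. It sums to zero on each block, so it is an eigenvector of the
Hessian, with eigenvalue $2\kappa/(N-1)$. Since
$\sum_{i=1}^n(2i-n-1)^2=n(n^2-1)/3$,
\[
\e(h_0)=\frac{s^2t^2(n^2-1)}{3\kappa N(N-1)}+o(t^2).
\]
Subtract $\alpha i$ from the score of the $i$th response of each block. For small
$\alpha>0$, the ranking regret is $t(n-1)/(N-1)$, and the excess surrogate risk tends to
$\e(h_0)$ as $\alpha\to0$. Letting $\alpha\to0$, then $t\to0$, then $n\to\infty$ gives
$C^*(\Phi,\gamma)^2\ge3\kappa/s^2$. This proves the lower bound in (a).

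For (b), we have $\kappa_1\ge\eta_0\beta^2/4$,
$\eta_0\ge\frac23-\frac13\sigma(-\beta\gamma)$ and
$\kappa_0\ge\frac12\beta^2\sigma(-\beta\gamma)$. Hence $\kappa\ge\beta^2/12$, and the
lower bound follows from $s=\beta\sigma(\beta\gamma)$. All the upper bounds come from
Theorem~\ref{th:main}.
\end{proof}

For the squared hinge loss, the bound is sharp beyond the small-error limit. In
Example~\ref{ex:noise}, the score $h(i)=-\alpha i$ has regret $t$. By
\eqref{eq:example}, the right-hand side of \eqref{eq:intro} tends to $t$ as
$\alpha\to0$ and $n\to\infty$, for every $t\le1/2$. For the logistic loss, part (b)
shows that a margin improves the optimal constant by at most a factor $2\sqrt3$,
although the coefficient $1/\Phi(-\gamma)$ in \eqref{eq:mz} tends to zero.

\section{Analysis of Heavy-Tailed Losses}\label{sec:heavy}

The cubic hinge loss advocated by \citet{mohri2026} has unbounded curvature, so
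Theorem~\ref{th:main} does not apply to it. We replace the gradient step by a step
whose size is uniformly controlled.

\subsection{A Bounded Descent Direction}

\begin{lemma}[Descent along an indicator]\label{lem:L1}
Let $\sD\in\sT$, let $\Phi$ be admissible at $\gamma$, and let $h$ be bounded. There
is a measurable $g\colon\sX\times\sY\to\{0,1\}$ such that
\[
\frac d{dt}\Rg(h+tg)\Big|_{t=0}\le-\frac m2\,\sI(h).
\]
\end{lemma}

The proof selects disjoint inverted pairs and charges every inversion to one of them.

\begin{proof}
Use the notation of Section~\ref{sec:gradient} and take $g=1_{G>0}$. By antisymmetry,
$G$ has mean zero, so $2\langle g,G\rangle=\|G\|_1$. In view of \eqref{eq:derivative},
it suffices to show $mS\le2\|G\|_1$ for each prompt. We first prove that for any list
$y_1,\dots,y_n$ in the support of $\mu$, with $\Psi_i=\sum_{l=1}^n\psi_{il}$,
\begin{equation}\label{eq:finite}
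m\sum_{i\rhd j}p_{ij}\le\sum_{i=1}^n|\Psi_i| .
\end{equation}
Start with $A=[n]$. While $A$ contains an inverted pair, put
$b_i=\sum_{l\in A}p_{il}$, choose $i\rhd j$ in $A$ maximizing $b_i-b_j$, and remove $i$
and $j$ from $A$. We claim that, at each step,
\begin{equation}\label{eq:charge}
p_{il}-p_{jl}\ge|q_{il}|+|q_{jl}|\qquad\text{for all }l\in A\setminus\{i,j\}.
\end{equation}
By (T), $p_{ll'}>0$ implies $b_l>b_{l'}$ for $l,l'\in A$. Maximality and transitivity
therefore exclude $l\rhd i$ and $j\rhd l$. If $i\rhd l$, maximality gives $b_l\ge b_j$,
so $p_{jl}\le0<p_{il}$. If $l\rhd j$, it gives $b_l\le b_i$, so $p_{jl}<0\le p_{il}$.
In both cases the left-hand side of \eqref{eq:charge} is $|p_{il}|+|p_{jl}|$. In the
remaining case the right-hand side is zero, and (T) applies. This proves the claim.

For every $l\in[n]$ we have $p_{il}-p_{jl}\ge0$, and for $l=j$ this difference is
$p_{ij}$. By \eqref{eq:charge} and \eqref{eq:F2}, the inverted pairs in $A$ that meet
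$\{i,j\}$ thus have total weight at most
\[
\sum_{l=1}^n(p_{il}-p_{jl})\le\frac{\Psi_i-\Psi_j}m\le\frac{|\Psi_i|+|\Psi_j|}m .
\]
The removed pairs are disjoint, and every inverted pair is counted at some step.
Summing over the steps proves \eqref{eq:finite}.

Now draw the list independently from $\mu$, take expectations in \eqref{eq:finite}, and
divide by $n^2$. The left-hand side tends to $mS/2$. Since $\psi$ is bounded, the
right-hand side tends to $\|G\|_1$ by the law of large numbers.
\end{proof}

\subsection{Polynomial Hinge and Exponential Losses}

\begin{theorem}[Gap-free bound for heavy tails]\label{th:heavy}
Let $\sD\in\sT$, and let $\Phi$ be $C^2$ and admissible at $\gamma$. Suppose that
$\Phi''\le\omega\circ\Phi$, where $\omega\colon[0,\infty)\to[0,\infty)$ is continuous,
concave, non-decreasing, and positive on $(0,\infty)$. Then, for all $h$,
\[
\sR(h)-\RB\le\frac{\sqrt{8\,\omega(\Phi(-\gamma))}}m\,\sqrt{\e(h)} .
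\]
\end{theorem}

\begin{proof}
We bound $\sI(h)$ and, by Lemma~\ref{lem:clip}, assume that $h$ is bounded. We may also
assume $\sI(h)>0$. Take $g$ from Lemma~\ref{lem:L1}, and put $f(t)=\Rg(h+tg)$ and
$a=m\sI(h)/2$. Then $f'(0)\le-a<0$. Since $f\ge0$ on $\Rset$, this forces $f(0)>0$, so
$\kappa=\omega(f(0))>0$. Since $|\Delta g|\le1$, Jensen's inequality gives
$f''(t)\le\omega(f(t))$. As long as $f'\le0$, we have $f(t)\le f(0)$ and thus
$f''(t)\le\kappa$. It follows that $f'(t)\le-a+\kappa t$ on $[0,a/\kappa]$. Integrating
gives $\e(h)\ge a^2/(2\kappa)$, that is,
\begin{equation}\label{eq:local}
m^2\sI(h)^2\le8\,\omega(\Rg(h))\,\e(h).
\end{equation}
If $\Rg(h)\le\Phi(-\gamma)$, we are done. Otherwise, apply \eqref{eq:local} to
$\alpha h$, which has the same inverted pairs, and let $\alpha\downarrow0$. This gives
$m^2\sI(h)^2\le8\,\omega(\Phi(-\gamma))\,\e(0)$, and $\e(0)<\e(h)$ in this case.
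\end{proof}

\begin{corollary}[Constants for all degrees and margins]
For the polynomial hinge loss of any degree $k\ge2$, and any $\gamma\ge0$,
\[
3\Big(1-\frac1k\Big)\le\Phi(-\gamma)\,C^*(\Phi,\gamma)^2\le8\Big(1-\frac1k\Big).
\]
For the exponential loss $e^{-u}$, the same quantity lies in $[3,8]$.
\end{corollary}

\begin{proof}
The lower bounds and the case $k=2$ follow from Theorem~\ref{th:tight}(a). For these
losses $\varphi$ is convex, so $m=s$. For $k>2$, apply Theorem~\ref{th:heavy} with
$\omega(r)=k(k-1)r^{1-2/k}$ and $s=k(1+\gamma)^{k-1}$. For the exponential loss, use
$\omega(r)=r$ and $s=e^\gamma$.
\end{proof}

Thus, for unconstrained scores and a loss normalized to equal $1$ at a tie, the degree
and the margin affect the optimal constant by at most a universal factor.

\section{Extensions to Arbitrary Distributions and Margins}\label{sec:ext}

By Theorem~\ref{th:necessary}, a bound valid for all distributions and margins needs
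additive terms. For the logistic loss, these can be taken linear in the violation of
our assumptions. For an integrable margin $\Gamma(x,y,y')\ge0$, let $\e_\Gamma(h)$ be
the excess of $\E[\Phi_{\log}(w\Delta h-\Gamma)]$ over its infimum on $\Hall$. With
${\rm TV}(\sD,\sD')=\sup_A|\sD(A)-\sD'(A)|$, define
\[
\delta(\sD)=\inf_{\sD'\in\sT}{\rm TV}(\sD,\sD'),\qquad
\nu(\Gamma)=\inf_{\gamma\ge0}\E|\Gamma-\gamma| .
\]

\begin{theorem}[Robust and structure-aware bounds]\label{th:robust}
For the logistic loss, the following hold for all $h$.
\begin{enumerate}[label=(\alph*)]
\item For every distribution $\sD$ and every integrable margin $\Gamma\ge0$,
\[
\sR(h)-\RB\le\sqrt{8\,\e_\Gamma(h)}+10\,\delta(\sD)+\beta\,\nu(\Gamma).
\]
\item If $\sD$ satisfies {\rm(I)}, $p$ is antisymmetric but possibly cyclic, and
$\Gamma\equiv\gamma$, then
\[
\sR(h)\le\big(1+8\sigma(\beta\gamma)\big)\,\sR^*(\Hall)+\sqrt{8\,\e(h)} .
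\]
\end{enumerate}
\end{theorem}

We take the descent direction of a nearby distribution in $\sT$ and compare
derivatives. Comparing risks instead would place the additive terms under the square
root.

\begin{proof}
Fix $\sD'\in\sT$ and $\gamma\ge0$, and let $\sI'$ denote $\sI$ under $\sD'$. To bound
$\sI'(h)$, we may assume that $h$ is bounded, by Lemma~\ref{lem:clip}. Apply
Lemma~\ref{lem:L1} to $\sD'$ and $\gamma$. Since $m\ge\beta/2$ by \eqref{eq:log}, we
obtain $g$ with $|\Delta g|\le1$ and
\begin{equation}\label{eq:r1}
\E_{\sD'}\big[\Phi_{\log}'(w\Delta h-\gamma)\,w\Delta g\big]\le-\frac\beta4\,\sI'(h).
\end{equation}
The function $t\mapsto\E_\sD[\Phi_{\log}(w\Delta(h+tg)-\Gamma)]$ has second derivative
at most $\beta^2/4$, and it falls at most $\e_\Gamma(h)$ below its value at $0$. Hence
\begin{equation}\label{eq:r2}
\E_{\sD}\big[\Phi_{\log}'(w\Delta h-\Gamma)\,w\Delta g\big]
\ge-\beta\sqrt{\e_\Gamma(h)/2}.
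\end{equation}

(a) Replacing $\Gamma$ by $\gamma$ changes the left-hand side of \eqref{eq:r2} by at
most $\frac{\beta^2}4\E|\Gamma-\gamma|$. Replacing $\sD$ by $\sD'$ then changes it by at
most $2\beta\,{\rm TV}(\sD,\sD')$. Together with \eqref{eq:r1}, this gives
\[
\sI'(h)\le\sqrt{8\,\e_\Gamma(h)}+\beta\E|\Gamma-\gamma|+8\,{\rm TV}(\sD,\sD').
\]
The error of any classifier of triples $(x,y,y')$ differs by at most
${\rm TV}(\sD,\sD')$ under the two distributions, and so does the Bayes error. Thus
$\sR(h)-\RB\le\sI'(h)+2\,{\rm TV}(\sD,\sD')$. Take the infimum over $\sD'$ and $\gamma$.

(b) Fix a score $f$. Break its ties by an enumeration of $\sY$, or by the reverse
enumeration. By the symmetry of $\sD$, the score $f$ errs on half of the mass of its
tied pairs, so the two resulting rankings have average error $\sR(f)$. Choose one with
error $\tau\le\sR(f)$, and let $p'\in\{-1,1\}$ be its prediction on a pair. Let
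$\sD'\in\sT$ have the same pairs as $\sD$, labeled by $p'$. Then $\E|p-p'|=2\tau$.
Conditioning on the pair and using \eqref{eq:log}, the left-hand sides of
\eqref{eq:r1} and \eqref{eq:r2} differ by at most
\[
\E\big[|p-p'|\,\bar\varphi(\Delta h)\big]\le2\beta\sigma(\beta\gamma)\tau .
\]
Hence $\sI'(h)\le\sqrt{8\,\e(h)}+8\sigma(\beta\gamma)\tau$. Finally,
$\sR(h)\le\tau+\sI'(h)$, and we take the infimum over $f$.
\end{proof}

The additive terms in (a) vanish for $\sD\in\sT$ and a uniform margin, at any level of
label noise. For DPO, the factor in (b) is $5$. At an exact minimizer, this recovers
the guarantee of \citet{coppersmith2006} for ranking by number of wins, which they show
is tight. Part (b) extends it to approximate minimizers and, with a factor below $9$,
to every margin.

\section{Conclusion}

For independently sampled responses and transitive preferences, neither the margin
approximation gap nor the pairwise minimizability gap is needed to control the ranking
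error. The excess surrogate risk over the best scoring function suffices, with a
constant that is optimal for DPO and for the squared losses. Independent sampling,
transitivity and a uniform margin are each necessary for a guarantee of this kind. Two
questions remain open: the exact constant for the shifted logistic loss and for
polynomial hinge losses of degree above two, and the optimal dependence on the capacity
$K$.

\end{document}
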